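# Of Small Cores: A Near-Cubic Size Guarantee for Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $\varepsilon$-core of a probabilistic system is a set of states that is left with probability less than $\varepsilon$. Computing the least size $\mathrm{opt}$ of such a set is NP-hard for both Markov decision processes and Markov chains. We give a deterministic polynomial-time algorithm that finds an $\varepsilon$-core with $O(\mathrm{opt}^3\log(2\,\mathrm{opt}))$ states in any explicitly given finite Markov chain, without relaxing $\varepsilon$. On $N$ states, its approximation ratio is $O(N^{2/3}\log^{1/3}N)$. Size $o(\mathrm{opt}^2)$ is unattainable in polynomial time under the Strongish Planted Clique Hypothesis. For decision processes, no computable bound in terms of $\mathrm{opt}$ is attainable in polynomial time unless $\mathrm{FPT}=\mathrm{W}[1]$.

## 1. Introduction

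Markov chains and Markov decision processes (MDP) are the basic models of probabilistic verification, and the cost of analysing them is governed by their number of states. Often, many of these states are hardly ever visited. Křetínský and Meggendorfer [KM20] formalized this by the notion of an $\varepsilon$-*core*, a set of states that the system leaves with probability below $\varepsilon$. A single core answers all reachability queries up to error $\varepsilon$, so one wants it to be as small as possible.

They proved that deciding whether an MDP has a core of a given size is NP-complete [KM20, Thm. 3.6], and gave a learning algorithm that finds some core, with no bound on its size. Ahmadi et al. [ACG+22] extended NP-completeness to Markov chains. Neither theorem says how close to the optimum an efficient algorithm can get. In particular, if a huge system has a core of $k$ states, can we find one whose size depends on $k$ alone?

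We show that we can for Markov chains, and that under a standard assumption we cannot for MDP. The difficulty for chains is that the threshold has to be met exactly, while the probability of staying in a core may be spread over exponentially or infinitely many paths.

Writing $\mathrm{opt}$ for the least size of an $\varepsilon$-core, our results are the following.

- Given a finite Markov chain and $k\ge2$, we compute in polynomial time a set of $O(k^3\log k)$ states that is left with no greater probability than *any* set of $k$ states. The chain may have arbitrary cycles, degrees and rational probabilities (Theorem 4.3).
- This yields an $\varepsilon$-core of size $O(\mathrm{opt}^3\log(2\,\mathrm{opt}))$, and ratio $O(N^{2/3}\log^{1/3}N)$ on chains with $N$ states.
- For chains, the Strongish Planted Clique Hypothesis rules out size $o(\mathrm{opt}^2)$ in polynomial time. The Almost-Exponential Time Hypothesis rules out ratio $2^{(\log N)^{1-\eta}}$ for every fixed $\eta\in(0,1)$ (Theorem 5.1).
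- For MDP, no polynomial-time algorithm bounds the size by a computable function of $\mathrm{opt}$, unless $\mathrm{FPT}=\mathrm{W}[1]$ (Theorem 5.2).

The algorithm is the main contribution. The lower bounds are short reductions from known hardness results.

### 1.1. Related Work

Besides proving NP-completeness, [ACG+22] treats chains over control-flow graphs of structured programs. Closely related to cores are *minimal witnessing subsystems*, the smallest sets of states inside which a target is reached with a prescribed probability. Funke, Jantsch and Baier [FJB20] show NP-completeness for acyclic chains, and give integer programs and heuristics. Systems of low tree width are studied in [JPB21]. For general chains, we know of no earlier polynomial-time algorithm for either problem with a sublinear ratio, or with output size bounded in terms of the optimum.

Our algorithm borrows three ideas. Repeatedly adding a densest subset is used by Khuller and Saha [KS09]. Paying into accounts and selecting an element once it is fully paid is the primal–dual method of Bar-Yehuda and Even [BE81]. Finally, algorithms for Densest $k$-Subgraph [BCC+10] exploit that a local search either narrows down the optimum or meets a region that is good in itself. What is new is a version of this alternative for paths of unbounded length, whose total loss is a constant factor, and a way to remove that loss.

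## 2. Preliminaries

In this section, we fix notation and collect two basic tools. Logarithms are binary.

A *Markov chain* $\mathsf M=(S,s,P)$ has a finite set $S$ of $N$ states, an initial state $s$, and a successor distribution $P(x,\cdot)$ for each state $x$. In an *MDP*, each state offers finitely many such distributions, called actions, among which a strategy chooses. Models are given explicitly, with rational probabilities written in binary. A model is *acyclic* if its only cycles are the self-loops of absorbing states.

**Definition 2.1** (Core [KM20]). For $C\subseteq S$, let $\mathrm{exit}(C)$ be the probability that a run from $s$ ever visits $S\setminus C$, maximized over all strategies in the case of an MDP. For $0<\varepsilon<1$, the set $C$ is an *$\varepsilon$-core* if $\mathrm{exit}(C)<\varepsilon$.

### 2.1. Paths

Let $u\ne v$ be states of a chain. A *$u$–$v$ path* starts in $u$ and ends at its first visit to $v$. It may repeat other states, including $u$. Its *interior* is the set of its states other than $u$ and $v$. Its *weight* is the product of its transition probabilities, and the weight of a set of paths is the sum of their weights.

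Let $\Pi_{uv}(B)$ be the set of $u$–$v$ paths with interior contained in $B$, and let $f_{uv}(B)\in[0,1]$ be its weight.

For $H\subseteq U$, let $e_{uv}(H,U;x)$ be the weight of those paths in $\Pi_{uv}(U)$ whose first interior state outside $H$ is $x$. It is zero for $x\in H$. By definition,
$$\sum_{x\in S} e_{uv}(H,U;x)=f_{uv}(U)-f_{uv}(H).\tag{1}$$
The number $f_{uv}(B)$ is a constrained reachability probability, and a non-zero $e_{uv}(H,U;x)$ is a product of two such probabilities. Both can be computed exactly in polynomial time by solving linear equations.

### 2.2. Densest Subsets

A submodular function with polynomial-time computable rational values can be minimized in polynomial time [GLS81]. We need the following standard consequence.

**Lemma 2.2.** *Given disjoint sets $U$ and $G\neq\emptyset$, one can find in polynomial time a non-empty $X\subseteq G$ maximizing $(f_{uv}(U\cup X)-f_{uv}(U))/|X|$.*

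*Proof.* The numerator $g(X)$ is a non-negative combination of indicator functions $[I\subseteq X]$, so it is supermodular. Start with $X=G$. Put $\lambda=g(X)/|X|$ and maximize $g(X')-\lambda|X'|$ over $X'\subseteq G$. If the maximum is zero, then $X$ is optimal. Otherwise, replace $X$ by the maximizer and repeat.

Suppose that $X'$ and $X''$ are consecutive replacements, found for $\lambda<\lambda'$. Then
$$g(X')-\lambda|X'|\ge g(X'')-\lambda|X''|\quad\text{and}\quad g(X'')-\lambda'|X''|>0=g(X')-\lambda'|X'|.$$
Adding these gives $|X''|<|X'|$. Hence there are at most $|G|$ replacements. ∎

## 3. Paying for Bottlenecks

In this section, we find a small set that achieves half of the best staying probability. We begin with an informal example.

Suppose that the best core consists of $\ell$ layers of $q$ states, with consecutive layers completely and uniformly connected. A single path carries only a $q^{-\ell}$ fraction of the staying probability, so the weights of individual paths say little. Keeping just one state of a layer creates a *bottleneck*. This splits the problem into two independent parts, but loses a factor $q$.

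Now consider a layer that we fail to identify because the chain offers $q^2$ equally good candidates for it. Taking all of them gains a factor $q$, which pays for a bottleneck. If there are fewer candidates, we can afford to keep them all and move on. The algorithm turns this alternative into an argument that needs neither layers nor uniform probabilities.

### 3.1. From Cores to Reachability

**Lemma 3.1.** *From a chain $\mathsf M$ one can compute in polynomial time a chain $\mathsf M'$ on $S\cup\{t\}$, with $t$ new and absorbing, such that $1-\mathrm{exit}^{\mathsf M}(C)=f^{\mathsf M'}_{st}(C)$ whenever $s\in C\subseteq S$.*

*Proof.* List each bottom strongly connected component as $b_1,\dots,b_m$, with $s$ first if it belongs to the component. Replace its transitions by the deterministic path $b_1\to\dots\to b_m\to t$, and redirect all transitions entering it from outside to $b_1$.

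Almost every run of $\mathsf M$ enters a bottom component and visits all of its states. The part of the run outside the bottom components, together with the component entered, has the same distribution in both chains. Hence so does the set of visited states of $S$. ∎

From now until Theorem 4.3, the chain has an absorbing state $t\ne s$, and $k\ge 2$ is a power of two. "Polynomial" means polynomial in $k$ and the size of the chain.

### 3.2. Learning Blocks

**Definition 3.2** (Block). A *block* is a triple $(u,v,U)$ with $u\neq v$ and $U\subseteq S$. Its *value* is $f_{uv}(U)$ and its *cost* is $|U|+1$.

Algorithm 1 produces blocks that start in a given state $u\neq t$. For each $v\neq u$ it maintains a list $H(v)$ of states that seem important on the way from $u$ to $v$. In Line 5, a *candidate* is a non-empty set $X\subseteq (H(w)\cup\{w\})\setminus U$, for any $w\ne u$.

**Algorithm 1** LearnBlocks$(u,k)$

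```
 1  H(v) ← ∅ and a(v,x) ← 0, for all v ≠ u and all x
 2  for τ = 1, …, 96k² do
 3      for each v ≠ u do
 4          U ← H(v)
 5          while |U \ H(v)| < kτ and a candidate exists do
 6              pick a candidate X maximizing (f_uv(U ∪ X) − f_uv(U)) / |X|
 7              U ← U ∪ X
 8          record the block (u,v,U)
 9          μ_v(x) ← e_uv(H(v),U;x) / f_uv(U), for all x   (0 if f_uv(U) = 0)
10      for each v ≠ u do
11          a(v,x) ← a(v,x) + μ_v(x), for all x
12          H(v) ← {x : a(v,x) ≥ 1}
```

In each round, the algorithm enlarges $H(v)$ to a block, using the most profitable parts of all lists. It then distributes at most one unit of payment over the states at which the paths of this block leave $H(v)$. Fully paid states join the list.

The algorithm runs in polynomial time: Line 6 is covered by Lemma 2.2, and each account $a(v,x)$ is a sum of at most $96k^2$ rationals of polynomial length.

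**Lemma 3.3.** *The lists only grow, and $a(v,x)<2$ at all times. Moreover, let $(u,v,U)$ be recorded in round $\tau$, and let $H$ denote the lists at the start of that round. Then:*

1. *The block costs at most $2k\tau$.*
2. *For all $w\ne u$ and $Y\subseteq H(w)\cup\{w\}$, the weight of $\Pi_{uv}(Y)\setminus\Pi_{uv}(U)$ is at most $\frac{|Y|}{k\tau}f_{uv}(U)$.*

*Proof.* By (1), $\sum_x\mu_v(x)\le1$. An account never decreases, and it increases only while it is below $1$. This proves the first sentence.

*Cost:* At the start of round $\tau$, each list has at most $\tau-1$ elements, so each candidate has at most $\tau$. Thus $|U|\le(\tau-1)+(k\tau-1)+\tau$, and $|U|+1\le 2k\tau$.

*Missed paths:* Let $\lambda$ be the weight in question, and assume $\lambda>0$. Then $Y\not\subseteq U$. For every intermediate set $U'\subseteq U$, the set $Y\setminus U'$ is therefore a candidate, and adding it would gain at least $\lambda$. Consequently, every step gained at least $\lambda/|Y|$ per added state, and the loop stopped only after adding at least $k\tau$ states. Hence $f_{uv}(U)\ge k\tau\lambda/|Y|$. ∎

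### 3.3. One Good Block

For the analysis, fix a set $C$ with $s,t\in C$ and $|C|\le k$. The algorithm does not know $C$. For $x\in C$, let $h(x)$ be the probability of reaching $t$ from $x$ without leaving $C$. In particular, $h(t)=1$ and $h(s)=f_{st}(C)$. For $u,v\in C$, define the *window*
$$W(u,v)=\Big\{x\in C:\ \frac{h(u)}{4k}\le h(x)\le 4k\,h(v)\Big\}.$$
Windows play the role that intervals of a topological order would play in an acyclic chain.

The next lemma is the key step. From any state of $C$, we can either finish with a single block or reach a bottleneck at a profit.

**Lemma 3.4.** *Let $u\in C\setminus\{t\}$ with $h(u)>0$. Then LearnBlocks$(u,k)$ records*

- *(a) a block $(u,t,U)$ with $f_{ut}(U)\ge h(u)/2$, or*
- *(b) a block $(u,v,U)$ with $v\in C\setminus\{t\}$, of cost at most $384k^2|W(u,v)|$, such that $f_{uv}(U)\,h(v)\ge2h(u)$.*

*Proof.* Let $D=\{x\in C: h(x)\ge h(u)/(4k)\}$, and list $D$ by non-decreasing $h$. For $j\in J=\{1,2,4,\dots,k\}$, let $D_j$ consist of the first $\min(j,|D|)$ states of this list. Thus $D_k=D$.

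*Good rounds:* By Lemma 3.3, the accounts $a(v,x)$ with $v\in D_j\setminus\{u\}$ and $x\in D_j$ receive at most $2j^2$ in total. Hence there is a round $\tau_j$ with $48kj<\tau_j\le96kj$ in which they receive at most $j/(24k)$. Note that $\tau_j$ increases with $j$.

For round $\tau_j$, write $H_j(v)$ for the list at its start, $U_j(v)$ for the recorded set, $z_j(v)$ for the value of the block, and $\mu_{j,v}$ for the payments. Then
$$\sum_{v\in D_j\setminus\{u\}}\ \sum_{x\in D_j}\mu_{j,v}(x)\le\frac{j}{24k}.\tag{2}$$

*Critical prefixes:* Take $\pi\in\Pi_{ut}(D)$, and let $u=x_0,x_1,\dots,x_m=t$ be its distinct states in the order of their first visits. For $i\ge1$, let $\pi_i$ be the prefix ending at the first visit to $x_i$. It is a $u$–$x_i$ path with interior $\{x_1,\dots,x_{i-1}\}$. Let $j_i$ be the least $j\in J$ with $\{x_1,\dots,x_i\}\subseteq D_j$. These numbers are non-decreasing in $i$.

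Call $\pi_i$ *listed* if its interior is contained in $H_{j_i}(x_i)$. The prefix $\pi_1$ is always listed. If all prefixes are listed, then $\pi\in\Pi_{ut}(U_k(t))$, because $H_{j_m}(t)\subseteq H_k(t)\subseteq U_k(t)$. Otherwise, we call the first unlisted prefix $\pi_i$ *critical of type $(x_i,j_i)$*.

Let $c(v,j)$ be the weight of the set of critical prefixes of type $(v,j)$, where $v\in D_j\setminus\{u\}$. Consider one such prefix $\pi_i$, and put $w=x_{i-1}\in D_j\setminus\{u\}$. Since $\pi_{i-1}$ is listed and lists only grow, the interior of $\pi_i$ lies in
$$Y_w=D_j\cap(H_j(w)\cup\{w\}).$$
There are at most $j$ choices of $w$, and $|Y_w|\le j$. By Lemma 3.3, the critical prefixes of type $(v,j)$ outside $\Pi_{uv}(U_j(v))$ thus have weight at most
$$\frac{j^2}{k\tau_j}\,z_j(v)\le\frac{j}{48k^2}\,z_j(v).$$
Each remaining one has a first interior state outside $H_j(v)$, and this state lies in $D_j$. By Line 9, their weight is at most $z_j(v)\sum_{x\in D_j}\mu_{j,v}(x)$. Together,
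$$c(v,j)\le\theta(v,j)\,z_j(v),\qquad\text{where}\quad\theta(v,j)=\frac{j}{48k^2}+\sum_{x\in D_j}\mu_{j,v}(x).$$
By (2) and $\sum_{j\in J}j<2k$,
$$\sum_{j\in J}\ \sum_{v\in D_j\setminus\{u\}}\theta(v,j)\le\sum_{j\in J}\Big(\frac{j^2}{48k^2}+\frac j{24k}\Big)\le\sum_{j\in J}\frac{j}{16k}\le\frac18.\tag{3}$$

*Atypical paths:* Call a path in $\Pi_{ut}(C)$ *atypical* if it visits $C\setminus D$, or if it visits some state $x$ and later some $v\in D\setminus\{u\}$ with $h(x)>4k\,h(v)$. By the Markov property at the first visit to $C\setminus D$, paths of the first kind have weight at most $h(u)/(4k)$.

For the second kind, fix $v$. Let $q$ be the probability of reaching $\{x\in C:h(x)>4k\,h(v)\}$ from $u$ without leaving $C$. Then $h(u)\ge q\cdot4k\,h(v)$. The paths in $\Pi_{ut}(C)$ that visit this set and later $v$ have weight at most $q\,h(v)\le h(u)/(4k)$. There are at most $k-1$ choices of $v$. Hence all atypical paths together have weight at most $h(u)/4$.

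Now let $\pi\in\Pi_{ut}(C)$ be typical, with a critical prefix $\pi_i$ of type $(v,j)$. We claim that
$$j\le 2|W(u,v)|.\tag{4}$$
For $j=1$ this holds since $v\in W(u,v)$. For $j\ge2$, some $x_l$ with $1\le l\le i$ lies in $D\setminus D_{j/2}$. So $D_{j/2}$ has exactly $j/2$ elements, and each of them has $h$-value at most $h(x_l)\le4k\,h(v)$. Thus $D_{j/2}\subseteq W(u,v)$, which proves (4).

*Conclusion:* The possible continuations of a critical prefix ending in $v$ have total weight at most $h(v)$. Summing over all typical paths gives
$$\tfrac34h(u)\le z_k(t)+\sum_{(v,j)\text{ satisfying (4)}}\theta(v,j)\,z_j(v)\,h(v).$$
If $z_j(v)h(v)\le2h(u)$ for all pairs in the sum, then (3) yields $z_k(t)\ge h(u)/2$, which is (a). Otherwise some pair satisfying (4) has $z_j(v)h(v)>2h(u)$. If $v=t$, we again have (a). If $v\ne t$, we have (b), since the block costs at most $2k\tau_j\le192k^2j\le384k^2|W(u,v)|$. ∎

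### 3.4. Chaining Blocks

Put $\Lambda=768k^3(\log k+4)$.

**Proposition 3.5.** *One can compute in polynomial time a set $B$ with $|B|\le\Lambda$ such that $f_{st}(B)\ge\frac12f_{st}(C)$ for every $C$ with $s,t\in C$ and $|C|\le k$.*

*Proof.* Run Algorithm 1 from every $u\ne t$. A *route* is a sequence of recorded blocks $(u_r,u_{r+1},U_r)$, for $r=0,\dots,m$, with $u_0=s$ and $u_{m+1}=t$. Its cost is the sum of their costs, and its value is the product of their values.

Costs are positive integers. Dynamic programming over the current state and the remaining budget therefore finds a route of maximum value among those of cost at most $\Lambda$. Such routes exist, since every recorded block costs at most $192k^3$. Return $B=\bigcup_r(U_r\cup\{u_{r+1}\})$.

Clearly $|B|\le\Lambda$. By the strong Markov property, the value of the route is the probability that a run traverses its blocks one after another. Such a run reaches $t$ inside $B\cup\{s\}$, so $f_{st}(B)$ is at least this value. It remains to exhibit a good route for a given $C$. We may assume $h(s)>0$.

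*Value:* Start at $u_0=s$ and apply Lemma 3.4 repeatedly, stopping as soon as (a) applies. Block values are at most $1$, so each use of (b) gives $h(u_{r+1})\ge2h(u_r)$. The process therefore stops, say at $u_m$. The resulting route has value at least
$$\frac{h(u_m)}2\prod_{r<m}\frac{2h(u_r)}{h(u_{r+1})}\ \ge\ \frac{h(s)}2.$$

*Cost:* Suppose that $x$ lies in both $W(u_r,u_{r+1})$ and $W(u_{r'},u_{r'+1})$, where $r<r'<m$. Then
$$2^{r'-r-1}h(u_{r+1})\le h(u_{r'})\le4k\,h(x)\le16k^2h(u_{r+1}),$$
so $r'-r\le2\log k+5$. Each state of $C$ thus lies in at most $2\log k+6$ of these windows. Including its last block, the route costs at most
$$384k^2\cdot k(2\log k+6)+192k^3\le\Lambda.\qquad∎$$

## 4. Beyond One Half

Half of the staying probability is not enough for a core: when $\varepsilon$ is small, we need nearly all of it. Applying Proposition 3.5 again to the missing paths halves the deficit, but any positive deficit may still violate the threshold. In this section, we remove the deficit entirely, at the price of a constant factor in size. We abbreviate $f=f_{st}$, $e=e_{st}$ and $\Pi=\Pi_{st}$.

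### 4.1. Extending a Given Set

**Lemma 4.1.** *Given a set $E$ containing $s$ and $t$, one can compute in polynomial time a set $\mathrm{Extend}(E)\supseteq E$ with at most $\Lambda$ additional states such that*
$$f(\mathrm{Extend}(E))-f(E)\ge\tfrac12\big(f(E\cup C)-f(E)\big)$$
*for every $C$ with $s,t\in C$ and $|C|\le k$.*

*Proof.* We observe the chain only while it is in $R=(S\setminus E)\cup\{t\}$. Formally, we build a chain on $R\cup\{s',\bot\}$, with a new initial state $s'$ and a new absorbing state $\bot$.

From $x\in R$, move to $y\in R$ with the probability that $y$ is the first state of $R$ visited at a positive time by the original chain started in $x$. The remaining probability leads to $\bot$. The transitions of $s'$ are defined in the same way from $s$, except that the one to $t$ is redirected to $\bot$. All of these probabilities are computable in polynomial time.

For $X\subseteq S\setminus E$, the $s'$–$t$ paths with interior in $X$ represent exactly the paths in $\Pi(E\cup X)\setminus\Pi(E)$. So their weight is $f(E\cup X)-f(E)$. Apply Proposition 3.5 to the new chain, and add the returned states of $S\setminus E$ to $E$. The claim follows because $(C\setminus E)\cup\{s',t\}$ has at most $k$ elements. ∎

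### 4.2. Meeting the Threshold

Algorithm 2 extends a base set $A$ four times. This gains enough unless the extensions overlap substantially with the unknown optimum. In that case, a state of the optimum is among the few states at which the new paths often leave $A$. We keep only those states and start again.

**Algorithm 2** Match$(k)$

```
1  A ← {s,t}
2  repeat k times
3      E ← A
4      repeat 4 times: E ← Extend(E)
5      Γ ← f(E) − f(A)
6      A ← A ∪ {x : e(A,E;x) > Γ/(2k)}
7  return the set E with the largest f(E) over all iterations
```

**Theorem 4.2.** *Algorithm 2 runs in polynomial time. It returns a set $E\supseteq\{s,t\}$ with $|E|\le4\Lambda+2k^2+2$ such that $f(E)\ge f(C)$ for every $C$ with $s,t\in C$ and $|C|\le k$.*

*Proof.* *Size and time:* By (1), the numbers $e(A,E;x)$ sum to $\Gamma$, so Line 6 adds fewer than $2k$ states. Hence $|A|\le2k^2+2$ throughout. Both bounds now follow from Lemma 4.1.

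*Correctness:* Fix $C$. Since $|C\setminus\{s,t\}|<k$, there is an iteration in which Line 6 adds no state of $C$. Consider $A$, $E$ and $\Gamma$ just before that line, and split $\Pi(C)$ into three parts.

- The paths in $\Pi(A)$ have weight at most $f(A)$.
- The paths in $\Pi(E)\setminus\Pi(A)$ first leave $A$ at a state of $C$. Their weight is at most $\sum_{x\in C}e(A,E;x)\le\Gamma/2$.
- Let $\lambda$ be the weight of the paths outside $\Pi(E)$. Every $E'\subseteq E$ satisfies $f(E'\cup C)-f(E')\ge\lambda$. So each of the four extensions gained at least $\lambda/2$, which gives $\lambda\le\Gamma/2$.

Altogether, $f(C)\le f(A)+\Gamma=f(E)$. ∎

We now obtain the main result.

**Theorem 4.3** (Small cores). *There are deterministic polynomial-time algorithms for the following tasks on finite Markov chains with rational probabilities.*

1. *Given $k\ge2$, find a set $E$ of $O(k^3\log k)$ states with $\mathrm{exit}(E)\le\mathrm{exit}(C)$ for all $C$ with $|C|\le k$.*
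2. *Given a rational $0<\varepsilon<1$, find an $\varepsilon$-core with $O(\mathrm{opt}^3\log(2\,\mathrm{opt}))$ states. Its size is within a factor $O(N^{2/3}\log^{1/3}N)$ of $\mathrm{opt}$.*

*The hidden constants are absolute.*

*Proof.* For the first task, return $S$ if $k\ge N$. Otherwise apply Lemma 3.1, run Algorithm 2 with the least power of two exceeding $k$, and delete $t$ from the result. Sets without $s$ have exit probability $1$. Every other set $C$ is covered by Theorem 4.2, applied to $C\cup\{t\}$.

For the second task, solve the first for $k=2,3,\dots$ and return the first result that is an $\varepsilon$-core. This happens at the latest for $k=\max(2,\mathrm{opt})$. The ratio is at most $\alpha=O(\mathrm{opt}^2\log(2\,\mathrm{opt}))$, and trivially at most $\beta=N/\mathrm{opt}$. Hence it is at most $\alpha^{1/3}\beta^{2/3}=O(N^{2/3}\log^{1/3}N)$. ∎

**Remark 4.4.** A witnessing subsystem [FJB20] for reaching $t$ with probability at least $\lambda$ is given by a set $C\supseteq\{s,t\}$ with $f(C)\ge\lambda$. Theorem 4.2 thus gives the same two guarantees for state-minimal witnessing subsystems of Markov chains, whenever a witness exists.

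## 5. Hard Cores

In this section, we show that Theorem 4.3 has limited room for improvement, both in the exponent and in the class of models.

### 5.1. Markov Chains

In *Smallest $p$-Edge Subgraph*, we are given a graph on $n$ vertices and a number $p$, and seek a smallest vertex set spanning at least $p$ edges. We use two known results.

- The *Strongish Planted Clique Hypothesis* (SPCH) states that, for some $0<\delta<\frac12$, no $n^{o(\log n)}$-time algorithm distinguishes, with error at most $\frac13$, the random graph $G(n,\frac12)$ from one with a planted clique of size $\lceil n^\delta\rceil$. Under SPCH, the problem has no polynomial-time $o(\sqrt p)$-approximation [MRS21, Cor. 11].
- The *Almost-Exponential Time Hypothesis* (Almost-ETH) states that there is no $\gamma>0$ for which 3SAT on $n$ variables can be solved in time $O(2^{n^{1-\gamma}})$. Under it, the problem has no polynomial-time $2^{(\log n)^{1-\eta}}$-approximation for any fixed $\eta\in(0,1)$ [Man26, Cor. 2].

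**Theorem 5.1.** *Fix a rational $0<\varepsilon<1$, and consider polynomial-time algorithms that find $\varepsilon$-cores of acyclic Markov chains. Under SPCH, none guarantees size $o(\mathrm{opt}^2)$. Under Almost-ETH, none has ratio $2^{(\log N)^{1-\eta}}$ for a fixed $\eta\in(0,1)$.*

*Proof.* *Reduction:* Take a graph with vertex set $V$, $|V|=n$, no isolated vertices, and $m\ge p\ge1$ edges. Let $\sigma\ge2$ be its optimum. Put
$$\alpha=\frac{\min(\varepsilon,1-\varepsilon)}{2m},\qquad\beta=\varepsilon-\alpha(2m-2p+1).$$
Then $\beta>0$ and $\beta+2m\alpha\le1$.

The chain has an initial state $s$, an absorbing state $t$, the states $V\times\{1,2\}$, and a *tail*: a deterministic path of $n$ further states leading to $t$. From $s$, it enters the tail with probability $\beta$, moves to each $(u,1)$ with probability $\alpha\deg(u)$, and moves to $t$ otherwise. From $(u,1)$, it moves to $(v,2)$ for a uniformly random neighbour $v$ of $u$, and from there to $t$. Thus $N=3n+2$, and each of the $2m$ oriented edges is traversed with probability $\alpha$.

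Every core contains $s$ and $t$. Suppose that $C$ contains both, but not the whole tail. Let $r$ count the oriented edges $(u,v)$ with $(u,1),(v,2)\in C$. Then
$$\mathrm{exit}(C)=\beta+\alpha(2m-r)=\varepsilon-\alpha(r-2p+1),$$
so $C$ is a core exactly if $r\ge2p$. In that case, its projection to $V$ spans at least $p$ edges. A core containing the whole tail has more than $n$ states, and for it we use the solution $V$.

Hence every core yields a solution of no greater size. Conversely, both copies of a solution together with $s$ and $t$ form a core. So $\sigma\le\mathrm{opt}\le2\sigma+2\le3\sigma$.

*First claim:* Suppose that we can find cores of size at most $\gamma(\mathrm{opt})\,\mathrm{opt}^2$, where $\gamma(x)\to0$ as $x\to\infty$. The endpoints of any $p$ edges form a solution of size at most $2p$. The smaller of the two solutions has size at most the geometric mean of these bounds, hence at most $3\sigma\sqrt{2p\,\gamma(\mathrm{opt})}$. Since $\mathrm{opt}\ge\sigma\ge\sqrt p$, this is an $o(\sqrt p)$-approximation.

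*Second claim:* The stated ratio for cores would give ratio $3\cdot2^{(\log(3n+2))^{1-\eta}}$ for the graph problem. For large $n$, this is at most $2^{(\log n)^{1-\eta/2}}$. ∎

### 5.2. Markov Decision Processes

Unless $\mathrm{FPT}=\mathrm{W}[1]$, there is no computable $F$ for which a polynomial-time algorithm finds a dominating set of size at most $F(k)$ in every graph that has one of size $k$ [KLM19]. A variant of the vertex cover reduction of [KM20] transfers this to cores.

**Theorem 5.2.** *Fix a rational $0<\varepsilon<1$ and a computable function $g$. Unless $\mathrm{FPT}=\mathrm{W}[1]$, no polynomial-time algorithm finds an $\varepsilon$-core of size at most $g(\mathrm{opt})$ in every acyclic MDP.*

*Proof.* We may assume that $g$ is non-decreasing. Given a graph with vertex set $V$, take the states $V\cup\{s,t\}$. For each vertex $u$, the initial state $s$ has one action. With probability $\varepsilon$, it moves to a uniformly random member of the closed neighbourhood of $u$, and otherwise to $t$. All other states move to $t$.

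A set is an $\varepsilon$-core exactly if it contains $s$ and $t$ and meets every closed neighbourhood. Cores are therefore dominating sets together with $s$ and $t$. The supposed algorithm would contradict [KLM19] with $F(k)=g(k+2)$. ∎

## 6. Conclusion

Although smallest cores are NP-hard to find in both models, the two behave very differently under approximation. In a Markov chain, a core of nearly cubic size in the optimum can always be found in polynomial time. In an MDP, no computable bound in terms of the optimum is achievable unless $\mathrm{FPT}=\mathrm{W}[1]$.

Under SPCH, the best exponent for chains lies between $2$ and $3$, and we leave its value open. Our algorithm reads the whole chain, has large constants, and has not been implemented. It would be interesting to see whether its lists and blocks can guide partial exploration in practice.
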